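# Recovery of noisy ultrametric matrices using few rounds of feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Singh, Krishnamurthy, Balakrishnan and Xu recover the tree of a noisy $n\times n$ ultrametric matrix from $O(n\log^2 n)$ selected entries. Their method waits for feedback at every level and reads some rows in full. We determine, up to constant factors, the cost of limiting either resource. Suppose the tree is binary and balanced down to blocks of size $s/20$, with known constant balance factor and signal-to-noise ratio, and that it must be recovered to resolution $s$ with probability $1-1/n$. Let $\log^2n\le s\le n^{1-\alpha}$ for a fixed $\alpha>0$, and $k=n/s$. With $2\le r\le\log n$ rounds, the optimal number of entries is $\Theta(rn(k\log^2n)^{1/r})$. The optimal limit on the number of entries read in any one row is $\Theta(k^{1/r}\log n)$. Spreading the queries evenly therefore costs only a constant factor with two rounds or $\log n$ rounds, but up to a factor of order $\log n/\log\log n$ in between.**

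## I. Introduction

Selective sampling saves measurements by letting earlier answers guide later queries. In a computer network, however, each round of feedback is a new probing campaign, and each client tolerates only so many probes. The number of rounds and the load on each index matter along with the total number of entries.

Singh et al. [1], building on [2], showed that a balanced ultrametric tree can be recovered from $O(n\log^2n)$ noisy entries. Their method uses $\Theta(\log n)$ rounds and compares a few indices with all the others, a drawback they point out. Some feedback is necessary. Random sampling fails [3], and Krishnamurthy [4] proved that any one-round design needs $\Omega(nk\log n)$ entries to resolve $k$ blocks.

In other query models, $O(n\log n)$ queries suffice sequentially with noisy triplets [5], and in $O(\log n)$ rounds without noise [6]. Tradeoffs between rounds and queries are known for noiseless sorting, where the answer is $\Theta(rn^{1+1/r})$ [7], for learning a partition [8], and for finding the most biased coins [9].

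In this paper, we find the tradeoff for noisy ultrametric matrices. Under the assumptions of section II, the optimal orders are as follows.

| Rounds | Total entries divided by $n$ | Largest load on an index |
|---|---|---|
| $1$ | $k\log n$ | $k\log n$ |
| $2$ | $k^{1/2}\log n$ | $k^{1/2}\log n$ |
| $3$ | $k^{1/3}\log^{2/3}n$ | $k^{1/3}\log n$ |
| $2\le r\le\log n$ | $r(k\log^2n)^{1/r}$ | $k^{1/r}\log n$ |
| $r\ge\log n$ | $\log n$ | $\log n$ |

The factor $\log^2n$ appears because exactly two rounds must be highly reliable. An earlier mistake can be noticed in the next round and repaired in the one after, by spending extra queries on the few indices affected. A mistake in the last two rounds cannot. A limit on the load forbids expensive repairs, which separates the two columns. Channel coding with feedback has an analogous gap between fixed and variable length [10].

Section II describes the model. Section III proves the lower bounds, and section IV gives a method that attains them. Section V recovers the matrix entries, and section VI lists open questions.

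## II. Problem Setup

An ultrametric matrix $M^*$ is described by a tree of nested blocks $S\subseteq\{1,\dots,n\}$, with values $0<\beta_S\le\beta^*$ that increase away from the root. We write $i\vee y$ for the smallest block containing $i$ and $y$, and use the same notation when an argument is a block. For $i\ne y$, the entry is $M^*_{iy}=\beta_{i\vee y}$.

Let $\mathcal M$ be the class of matrices in which every block $S$ with $|S|\ge s/20$ has exactly two children, each of size at least $\eta|S|$ and value at least $\beta_S+\gamma$. Smaller blocks are unrestricted, so $\mathcal M$ contains the balanced binary matrices of [1].

A query to a pair $\{i,y\}$ returns $M^*_{iy}+N_{iy}$, where the $N_{iy}$ are independent $\mathcal N(0,\sigma^2)$ variables. Repeating a query returns the same number and is not counted. We set $\mathrm{SNR}=\gamma/\sigma$.

An *$r$-round procedure* submits $r$ batches of queries. Each batch may depend on earlier answers and on private randomness. The procedure knows $s,\eta,\gamma,\sigma$. It is *valid* if, for every $M^*\in\mathcal M$, with probability at least $1-1/n$ it outputs a top part of the true tree in which every block of size at least $s$ is split.

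The *load* of an index is the number of queried pairs that contain it. Among valid $r$-round procedures, let $m^*(r)$ be the least worst-case number of queries, and $d^*(r)$ the least worst-case maximum load.

Throughout, $\mathrm{SNR}>0$, $\eta\in(0,1/2)$ and $\alpha\in(0,1)$ are fixed, $n$ is large, and
$$\log^2n\le s\le n^{1-\alpha},\qquad k=n/s.$$
The positive constants $c,C$ depend only on the fixed parameters and may change between occurrences. "With high probability" means with probability $1-O(n^{-2})$.

## III. Limits on recovery of the ultrametric tree

**Theorem 1.** *We have*
$$m^*(r)\ge c\,rn\,(k\log^2n)^{1/r}\quad(2\le r\le\log n),$$
$$d^*(r)\ge c\,k^{1/r}\log n\quad(1\le r\le\log n).$$
*Also $m^*(1)\ge cnk\log n$, and for every $r$, $m^*(r)\ge cn\log n$ and $d^*(r)\ge c\log n$.*

The bound on $m^*(1)$ is the one in [4], and is included for completeness.

### A. A hard matrix

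Choose $L$ with $s\le n2^{-L}<2s$, so that $2^L>k/2$. Give the indices independent uniform labels in $\{0,1\}^{L+6}$. Let $M^*_{iy}$ be $\gamma$ times one plus the length of the common prefix of the two labels.

By Chernoff's bound, with high probability every prefix class has size $1+o(1)$ times its mean. The bottom classes, on which the matrix is constant, then have size below $s/20$. Hence $M^*\in\mathcal M$, and a successful output contains the classes of depth $L$.

Fix a valid procedure and an index $i$ with label $X$. Let $q_j$ be the number of queries involving $i$ in round $j$. The output and the other labels give a *guess* for the first $L$ bits of $X$: copy them from another member of the depth-$L$ block of $i$. Under the law $P$ of this experiment, the guess is wrong with probability at most $2/n$.

We use the standard inequality
$$\mathrm{KL}(Q\|Q')\ge Q(E)\log\frac1{Q'(E)}-\log2. \tag{1}$$
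Let $P'$ answer the queries involving $i$ as if bit $L$ of $X$ were flipped. This changes each mean by at most $7\gamma$. Under $P'$ the guess is right with probability at most $2/n$. The chain rule and (1), applied to $\mathrm{KL}(P\|P')$, give
$$\mathbb E_P\sum_jq_j\ge c\log n. \tag{2}$$

### B. Answering with decoys

Fix integers $h_1,\dots,h_r\ge0$. A query $\{i,y\}$ *lands in* a prefix $U$ if the label of $y$ extends $U$. Let $U_0$ be the empty prefix.

Once the queries of round $j$ are chosen, let $U_j$ be the shortest prefix of $X$ that extends or equals $U_{j-1}$ and in which at most $h_j$ of these queries land. If there is none, put $U_j=X$. Then draw a *decoy* $X_j$ uniformly from the completions of $U_j$.

Under $P$ the decoys are drawn but ignored. Under a second law $\widetilde P$, the queries of round $j$ are answered as if $i$ had label $X_j$.

**Lemma 1.** *Let $h=\log n/(40\,\mathrm{SNR}^2)$. If $\sum_jh_j\le h$, then with $\widetilde P$-probability at least $3/5$,*
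$$\frac k2\le2^{15r}\prod_{j=1}^r\Big(1+\frac{q_j}{h_j+1}\Big). \tag{3}$$

*Proof:* Let the history consist of the other labels, the private randomness, and the answers, prefixes $U_j$ and decoys so far. Under $\widetilde P$, given the history through round $j$, the label $X$ is a uniform completion of $U_j$. This follows by induction, because $U_j$ is found by a stopping rule on the bits of $X$ and the answers do not use the remaining bits.

First we bound the divergence. A query has the same mean under $X$ and $X_j$ unless it lands in $U_j$. If $U_j\ne X$, at most $h_j$ queries do so. For each of them, the two common prefix lengths exceed $|U_j|$ by independent, identically distributed truncated geometric variables of variance at most 2. Thus
$$\mathrm{KL}(\widetilde P\|P)\le\frac{\mathrm{SNR}^2}2\sum_j4h_j\le\frac{\log n}{20}.$$
By (1), the guess is wrong with $\widetilde P$-probability at most $1/10$. Given $|U_r|<L$, it is wrong with probability at least $1/2$. Hence $\widetilde P(|U_r|<L)\le1/5$.

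Next we bound the progress $\Delta_j=|U_j|-|U_{j-1}|$. Put $a_j=\log_2(1+q_j/(h_j+1))$. Of the $2^x$ extensions of $U_{j-1}$ by $x$ bits, at most $q_j/(h_j+1)$ receive more than $h_j$ queries. So, given the past, $\Delta_j>x$ has probability at most $2^{a_j-x}$. It follows that $\widetilde{\mathbb E}(\Delta_j-a_j)_+\le3$.

By Markov's inequality, $|U_r|\le15r+\sum_ja_j$ with probability at least $4/5$. Together with $|U_r|\ge L$, this is (3). ∎

*Proof of Theorem 1:* The claims for every $r$ follow from (2).

Suppose the load never exceeds $d$, and take $h_j=\lfloor h/r\rfloor$. Then (3) and the arithmetic–geometric mean inequality give $k/2\le2^{15r}(1+d/h)^r$. By (2), $1+d/h\le Cd/\log n$. This proves the bound on $d^*(r)$.

Now suppose there are at most $m$ queries and $r\ge2$. Choose $i$ with $\mathbb E_P\sum_jq_j\le\bar d:=2m/n$, and take
$$h_1=\dots=h_{r-2}=0,\qquad h_{r-1}=h_r=\lfloor h/2\rfloor.$$
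With this choice, $(q_1,\dots,q_r)$ has the same law under $P$ and $\widetilde P$. In the first $r-2$ rounds the decoys change no mean. Given the history through round $r-2$, both $X$ and $X_{r-1}$ are uniform completions of $U_{r-2}$, so the answers of round $r-1$ have the same law too. All the queries are determined by then.

By Markov's inequality and Lemma 1, some outcome satisfies both (3) and $\sum_jq_j\le5\bar d$. Bound each of the last two factors of (3) by $(h/2+q_j)/(h/2)$. The arithmetic–geometric mean inequality gives
$$\frac k2\le2^{15r}\,\frac4{h^2}\Big(\frac{r+h+5\bar d}r\Big)^r.$$
By (2), $r+h\le C\bar d$. Therefore $k\log^2n\le(C\bar d/r)^r$, as required. For $r=1$, the same argument with $h_1=\lfloor h\rfloor$ gives $\bar d\ge ck\log n$. ∎

## IV. Recovery of the ultrametric tree in $r$ rounds

One method, with two choices of parameters, attains both bounds. In each round some reliably placed indices, called *references*, extend the known tree. Meanwhile every index searches for its own block by querying them.

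Splitting a small sample and assigning the rest by averages comes from [2], and reliable reference sets also appear in [11]. Searching with backtracking goes back to [12]. Here there are no spare rounds for backtracking, so an index that errs must also make up the lost progress.

### A. The method

The parameters are branching factors $b_j\ge1$, confidence levels $1\le\tau_j\le\log n$, and rates $p_j$. Put $s_0=n$ and $s_j=\max\{s_{j-1}/b_j,\ s/10\}$. We require
$$s_r=s/10,\qquad\sum_jp_j\le1,\qquad p_js_j\ge A'\log n. \tag{4}$$
Here $A$ is a large constant, and $A'$ is a constant that is large in terms of $A$. Let $t=\lceil A\log n\rceil$.

After round $j$ the method holds a tree $T_j$ whose blocks carry size estimates $w(S)$. Initially $T_0$ is the root, with $w=n$.

**Algorithm 1** RLS (Round-Limited Search)

> Independently give each index color $j$ with probability $p_j$, and no color with the remaining probability.
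>
> Orient each pair by a fair coin. Call $y$ *available* to $i$ if the pair points from $i$ to $y$.
>
> Set the current block $V$ of every index to the root.
>
> **For** $j=1,\dots,r$:
>
> 1. The references $R_j$ are the indices of color $j$ whose current block is a leaf of $T_{j-1}$.
> 2. Run SPLIT to obtain $T_j$.
> 3. For each $i$, replace $V$ by STEP$(i,V,z,\tau_{ij})$. Here $\tau_{ij}=\log n$ if $i$ has color $j+1$, and $\tau_{ij}=\tau_j$ otherwise.

The queries of steps 2 and 3 form one batch. The target size $z$ is specified later, and always satisfies
$$s_j\le z\le\max\{s_j,\ w(V)/(eb_j)\}. \tag{5}$$

**Algorithm 2** SPLIT

> **Queries.** Order the references in each leaf of $T_{j-1}$ at random. Query all pairs at most $Ab_jt$ positions apart.
>
> **Update.** While some leaf $S$ has $w(S)>s_j$:
>
> 1. Among the cuts of the first $t$ references of $S$ with at least $\eta t/32$ on each side, choose the one with the least mean answer across it. Call this mean $\hat\beta_S$.
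> 2. Take the other references of $S$ in order. Compare each with its $t$ predecessors in $S$, and put it on the side with the larger mean answer.
> 3. Give each new child $S'$ the weight $w(S')=\min\{w(S),\ |S'\cap R_j|/p_j\}$.

**Algorithm 3** STEP$(i,V,z,\tau)$

> **Queries.** Query $i$ against $N=\lceil A\tau(1+w(V)/z)\rceil$ uniformly chosen available references in $V$. Let $\bar Y$ be the mean answer.
>
> Also *probe* each available reference $y$, by querying $\{i,y\}$, independently with probability
> $$\frac{A\tau}{p_jz}\Big(\frac{w(V)}{w(V\vee y)}\Big)^2.$$
>
> **Update.** Let $W$ be the largest strict ancestor of $V$ with $\bar Y<\hat\beta_W+\gamma/2$, or $W=V$ if there is none. Put $\theta=z\,(w(W)/w(V))^2$.
>
> Starting at $W$, repeatedly move to the child in $T_j$ whose probes have the larger mean, choosing arbitrarily if a child has no probes. Return the first block with weight at most $\theta$.

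### B. Analysis of one round

Call a tree *correct* if its splits are true splits, each $\hat\beta_S$ is within $\gamma/4$ of $\beta_S$, and $|S|/8\le w(S)\le2|S|$. Call round $j$ *regular* if the following hold when it starts:

- $T_{j-1}$ is correct, and every member of $R_j$ belongs to its current block.
- Every block $S$ with $|S|\ge\eta s_j/2$ contains at most $2p_j|S|$ references, and at least $p_j|S|/8$ references available to any given index.

In a regular round, (4) ensures that STEP has enough references and that its probabilities are at most one.

**Lemma 2.** *In a regular round, with conditional probability at least $1-n^{-3}$, SPLIT makes $T_j$ correct and places every reference correctly.*

*Proof:* As long as the splits are true, regularity gives the bounds on $w$. A block that is split therefore has size above $s_j/2\ge s/20$. Fix a true block $S$ of such a size inside a leaf of $T_{j-1}$.

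The block $S$ holds at least a fraction $c/b_j$ of that leaf's references, and each child holds at least a fraction $\eta/16$ of those of $S$. By Chernoff's bound for sampling without replacement, two things hold except with probability $n^{-5}$. All pairs among any $t+1$ consecutive references of $S$ are queried, and any $t$ consecutive ones include at least $\eta t/32$ from each child. Pairs within color $j$ have not been queried before, so their noise is fresh.

Consider a permitted cut of the first $t$ references that differs from the true cut by moving $a\le t/2$ of them. Let $a'$ be the number of references separated from the majority of their own child. If the two majorities are on opposite sides, then $a'\ge a$. Otherwise $a'\ge\eta t/32$. In both cases the cut separates at least $cat$ pairs belonging to a common child, so its expected mean exceeds $\beta_S$ by at least $c\gamma a/t$.

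If $E$ and $F$ are the sets of pairs crossing this cut and the true cut, the difference of their means has variance
$$\sigma^2\frac{|E\triangle F|}{|E||F|}\le C\sigma^2\frac a{t^3}.$$
The wrong cut thus wins with probability at most $e^{-cat}$. There are at most $t^a$ such cuts.

The mean across the true cut is within $\gamma/4$ of $\beta_S$ except with probability $2e^{-ct^2}$. Each later assignment compares two means of at least $ct$ answers whose expectations differ by at least $\gamma$, so it fails with probability at most $e^{-ct}$. For large $A$, a union bound over blocks, cuts and references finishes the proof. ∎

For an index $i$ with current block $V$, write $V^*=V\vee i$ and $\rho(V)=w(V^*)/w(V)$. The ratio $\rho$ measures how far the index has strayed.

**Lemma 3.** *Condition on the past of a regular round, and let $V'$ be the output of STEP computed with the true splits. There is an integer $\xi\ge0$ with $\Pr(\xi\ge x)\le e^{-1000\tau x}$ for all integers $x\ge0$, such that*
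$$w(V')\le z\,\rho(V)^2e^{2\xi},\qquad\rho(V')\le e^\xi,\qquad\xi=0\ \Rightarrow\ i\in V'. \tag{6}$$
*The expected number of queries is at most $C\tau(1+w(V)/z)$. A given reference $y$ is queried with probability at most*
$$\frac{C\tau}{p_js_j}\min\Big\{1,\frac{|V^*|^2}{|i\vee y|^2}\Big\}. \tag{7}$$

*Proof:* Weights are comparable to sizes, and sizes shrink by a factor between $\eta$ and $1-\eta$ at each level. In the proof of (6), the constants do not depend on $A$.

Let $W$ lie $u$ levels above $V^*$, with $u<0$ if it lies below. If $i\notin V$, then $\bar Y$ is centered at $\beta_{V^*}$. If $i\in V$, it is centered at a value at least $\beta_V$. In either case, a given $u\ne0$ requires noise of magnitude at least $|u|\gamma/4$ in $\bar Y$. Its probability is at most $e^{-cNu^2}$.

*Case $u<0$.* Put $\zeta=|u|+\lceil w(V)/z\rceil$. This outcome has probability at most $e^{-cA\tau\zeta}$. We have $\theta\le z\rho(V)^2$ and $V'\vee i=V^*$. Either $V'=W$, or $w(V')\ge c\theta$ and hence $w(W)/w(V')\le Cw(V)/z$. In both cases $\rho(V')\le C^\zeta$.

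*Case $u\ge0$.* Now $i\in W$ and $\theta\le z\rho(V)^2C^u$. Put $v=0$ if the descent makes no wrong turn. Otherwise, let its first wrong turn be at a block $S$ that is $v\ge1$ levels above the block where the correct descent would stop. Then
$$cv\theta\le w(S)\le C^v\theta,\qquad w(V')\ge c\theta,$$
so $\rho(V')\le C^v$.

Fixing $u$ and $v\geq1$ determines $W$, $\theta$ and $S$. Every available reference in $W$ is probed with probability at least $A\tau/(p_j\theta)$, so each child of $S$ expects at least $cA\tau v$ probes. By the Chernoff and Gaussian tail bounds, the comparison at $S$ fails with probability at most $3e^{-cA\tau v}$. Put $\zeta=u+v$. Taking the smaller of the bounds for $u$ and for $v$, the outcome $(u,v)$ has probability at most $3e^{-cA\tau\zeta}$.

Each value of $\zeta$ arises from at most $\zeta+2$ outcomes. Take $\xi=C'\zeta$ for an integer $C'$ large enough to give (6), and then take $A$ large enough to give the tail bound.

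The expected number of probes is at most
$$\frac{C\tau}z\sum_{S\supseteq V}\frac{w(V)^2}{w(S)}\le\frac{C\tau\,w(V)}z.$$
For (7), a reference in $V$ is among the $N$ chosen ones with probability at most $C\tau/(p_js_j)$. The probe probability obeys the same bound, and if $y\notin V^*$ then $V\vee y=i\vee y$. ∎

### C. Analysis of all rounds

Because of the colors and orientations, a pair is used by the STEP of at most one index, in at most one round, and is not queried before that round. Given the past, the steps of a regular round are therefore independent.

By the usual coupling for stochastic domination, applied round by round, we may enlarge the variables of Lemma 3 to variables $\xi_{ij}$ with
$$\Pr(\xi_{ij}\ge x)=e^{-1000\tau_{ij}x}$$
that are independent given the colors and orientations. Once a round is irregular, we draw them afresh. They satisfy
$$\mathbb E\,e^{500\tau_{ij}\xi_{ij}}\le1+e^{-500}. \tag{8}$$
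Put $\xi_{ij}=0$ for $j\le0$, and define the *lag*
$$\Gamma_{ij}=\max_{a\ge0}\Big(4\sum_{l=j-a}^j\xi_{il}-a\Big).$$
It is an integer, and $\Gamma_{ij}\ge4\xi_{ij}\ge0$. Bounding the maximum by a sum and using (8), we get, whatever the color of $i$,
$$\mathbb E\,e^{20\Gamma_{ij}}\le2,\qquad\Pr(\Gamma_{ij}>0)\le2e^{-20}. \tag{9}$$
Let $V_{ij}$ be the block of $i$ after round $j$.

**Lemma 4.** *Under (4) and (5), with high probability every round is regular, every $T_j$ is correct, and for all $i,j$:*

1. *$\xi_{ij}=0$ whenever $\tau_{ij}=\log n$.*
2. *$w(V_{ij}^*)\le s_je^{1+\Gamma_{ij}}$.*
3. *If $\Gamma_{i,j-1}=0$ and $\xi_{ij}=0$, then $V_{ij}$ is the leaf of $T_j$ containing $i$.*

*Proof:* Item 1 follows from a union bound.

Suppose the rounds so far were regular and SPLIT succeeded in them. Drop the index $i$, let $z_j$ be the target in round $j$, and put $\lambda_j=\log(z_j/s_j)$. By (6), $w(V_j)\le z_je^{2\xi_{j-1}+2\xi_j}$. By (5), $\lambda_1=0$ and
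$$\lambda_{j+1}\le(\lambda_j+2\xi_{j-1}+2\xi_j-1)_+.$$
Unrolling this recursion gives $\lambda_{j+1}\le\Gamma_j$ and
$$\log\frac{w(V_j^*)}{s_j}\le\lambda_j+2\xi_{j-1}+3\xi_j\le1+\Gamma_j,$$
which is item 2. If $\Gamma_{j-1}=\xi_j=0$, then $z_j=s_j$ and $\xi_{j-1}=0$. So $w(V_j)\le s_j$ and $i\in V_j$, which is item 3.

It remains to check that the next round, say round $j$, is regular. By item 1 and (6), all indices of color $j$ belong to their current blocks. By items 1 and 3, such an index $y$ is a reference whenever $\Gamma_{y,j-2}=0$. For $j=1$, both statements hold trivially.

For fixed $i$, the events "$y$ has color $j$, is available to $i$, and has $\Gamma_{y,j-2}=0$" are independent over $y\ne i$. By (9), each has probability at least $p_j/3$. By (4) and Chernoff's bound, with high probability both counts in the definition of regularity hold for all $i$, $j$ and $S$. Induction on $j$, using Lemma 2, completes the proof. ∎

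**Theorem 2.** *We have*
$$m^*(r)\le C\,rn\,(k\log^2n)^{1/r}\quad(2\le r\le\log n),$$
$$d^*(r)\le C\,k^{1/r}\log n\quad(1\le r\le\log n).$$

*Proof:* We may assume $r\le c_0\log n$ for a small constant $c_0$. For larger $r$, using $\lfloor c_0\log n\rfloor$ rounds changes the bounds only by constants. It also suffices to bound the queries with high probability, since the procedure can stop rather than exceed its budget.

*Total number of entries.* Let $B=(10k\log^2n)^{1/r}$. Choose
$$(b_j,\tau_j)=\begin{cases}(B,\ 1)&j\le r-2,\\(\max\{1,B/\log n\},\ \log n)&j\ge r-1,\end{cases}$$
with $z=s_j$ and $p_j=10A'\log n/s$. Then $\prod_jb_j\ge10k$ and $p_j=O(1/\log n)$, so (4) holds for small $c_0$.

Since $\xi_{i,r-1}=\xi_{ir}=0$, (6) shows that $V_{ir}$ is the leaf containing $i$. A block of size at least $s$ has weight above $s/10$, so it is split in $T_r$. The output is therefore correct.

In round $j$, SPLIT makes $O(np_jb_j\log n)=O(nb_j)$ queries. By Lemmas 3 and 4, the conditional expectation of the number of STEP queries is at most
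$$Cb_j\sum_i\tau_{ij}e^{\Gamma_{i,j-1}}.$$
The summands are independent, with mean $O(\tau_j)$. By (9), with high probability none exceeds $n^{1/5}\log n$. Hoeffding's inequality for the truncated summands bounds the display by $O(n\tau_jb_j)$, and Chernoff's bound does the same for the actual number of queries.

The total is $O(n(rB+\log n))$. This is $O(nrB)$, because $rB\ge\log k\ge\alpha\log n$.

*Load: parameters.* Put $b=30k^{1/r}$, $g=\lceil r/b\rceil$ and $u_j=\max\{r-j+1,\ g\}$. Choose
$$\tau_j=\frac{\log n}{u_j},\qquad b_j=1+b\sqrt{\frac{u_j}r},\qquad p_j=\frac{\tau_jb_j}{\sum_l\tau_lb_l},$$
and let $z$ be the upper limit in (5). Each index is finally assigned to the block it held most often after the last $g$ rounds. We have
$$\sum_j\tau_jb_j\le(1+\log(r/g)+2b)\log n\le3b\log n. \tag{10}$$
Hence $p_j\ge1/(3r)$, which gives $p_js_j\ge A'\log n$ for small $c_0$. Since $g-1<r/b$,
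$$\prod_{j\le r-g+1}b_j\ge b^{r-g+1}\sqrt{r!/r^r}\ge b^re^{-r}\ge10k.$$
So (4) holds, and $T_j=T_r$ in each of the last $g$ rounds.

*Load: correctness.* Suppose the true leaf of $i$ does not win a strict majority. By Lemma 4, $\Gamma_{ij}>0$ for at least $g/4$ values of $j\in[r-g,r]$. By integrality, each such $j$ ends an interval $I$ of rounds with $\sum_{l\in I}\xi_{il}\ge|I|/4$.

Working from the right, choose disjoint intervals of this kind that cover all these $j$. Their total length $\ell$ is at least $g/4$, and they lie within the last $g+\ell\le5\ell$ rounds. Thus the $\xi_{il}$ of the last $5\ell$ rounds sum to at least $\ell/4$. In those rounds $\tau_{il}\ge\log n/(5\ell)$, so by (8) this event has probability at most
$$(1+e^{-500})^r\exp\Big(-500\cdot\frac{\log n}{5\ell}\cdot\frac\ell4\Big)\le n^{-24}.$$
A union bound over $i$ and $\ell$ proves correctness.

*Load: counting.* An index takes part in SPLIT at most once, with $O(b\log n)$ queries. Since $w(V)/z\le eb_j$, its own step in round $j$ makes $O(\tau_{ij}b_j)$ queries in conditional expectation. By (10), these bounds sum to $O(b\log n)$, including the one step whose confidence is raised. Chernoff's bound, applied round by round, gives the same order for the actual count.

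Finally, consider the queries that a reference $y$ receives in round $j$. By (7) and Lemma 4, their conditional expectation is at most
$$\sum_{i\ne y}\frac{C\tau_{ij}}{p_js_j}\min\Big\{1,\frac{e^{2\Gamma_{i,j-1}}s_{j-1}^2}{|i\vee y|^2}\Big\}. \tag{11}$$
The summands are independent, and by (4) they are bounded by a constant. At most $x$ indices $i$ have $|i\vee y|\le x$, so
$$\sum_{i\ne y}\min\{1,\ s_{j-1}^2/|i\vee y|^2\}=O(s_{j-1}).$$
Set $p_{r+1}=0$. By (9), (10) and $p_{j+1}\le2p_j$, the mean of (11) is at most
$$\frac{Cb_j(\tau_j+p_{j+1}\log n)}{p_j}=O(b\log n).$$
Apply Chernoff's bound to (11), and then to the conditionally independent queries. With high probability, every reference receives $O(b\log n)$ queries. ∎

Since $m^*(r)\le nd^*(r)/2$, and extra rounds never hurt, Theorems 1 and 2 prove every entry of the table in section I. Solving for $r$ gives the following.

**Corollary 1.** *For fixed $a>1$, the least number of rounds of a valid procedure with at most $n\log^an$ queries is*
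$$(1+o(1))\,\frac{\log k}{(a-1)\log\log n}.$$

**Remark:** At polylogarithmic resolution, the budget $n\log^2n$ of [1] can thus be spent in $(1+o(1))\log n/\log\log n$ rounds, and no fewer. With $\Theta(\log n)$ rounds, $O(n\log n)$ entries suffice, with only $O(\log n)$ in each row.

## V. Recovery of matrix entries

Once the tree is known, the entries can be estimated by block averages, as in [1].

**Corollary 2.** *After any valid procedure, one more round of load $O(\log n)$ gives an estimate $\widehat M$ such that, with probability at least $1-2/n$,*
$$\|\widehat M-M^*\|_F^2\le\beta^{*2}ns+C\sigma^2n\log n.$$

*Proof:* For each block with $|S|\ge s$, query a maximum matching between its children, chosen by a fixed rule. Estimate $\beta_S$ by the mean answer. These blocks have depth $O(\log n)$, which bounds the load. Estimate the remaining entries, of which there are at most $ns$, by zero.

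When the tree is correct, the matchings are fixed disjoint sets of pairs. The large blocks then contribute at most $(\sigma^2/\eta)\sum_S|S|G_S^2$ to the error, where the $G_S$ are independent standard Gaussians. Since $\mathbb Ee^{xG_S^2}\le e^{2x}$ for $0\le x\le1/4$, with probability at least $1-1/n$,
$$\sum_S|S|G_S^2\le2\sum_S|S|+4n\log n=O(n\log n).\qquad∎$$

## VI. Discussion

For $2\le r\le\log n$, the cost of an even load is
$$\frac{n\,d^*(r)}{m^*(r)}=\Theta\Big(\frac{(\log n)^{1-2/r}}r\Big).$$
This is unbounded already for $r=3$, and reaches order $\log n/\log\log n$ near $r=2\log\log n$. Three questions remain.

First, Singh et al. ask for a method that samples random entries within submatrices, so that no user is overloaded. Algorithm 1 has optimal load, but its sampling is not uniform. We do not know whether uniform sampling within blocks attains $d^*(r)$ for every $r$.

Second, our upper bounds need $s\ge\log^2n$, while a remark in [1] reaches resolution $C\log n$. The tradeoff between these two resolutions is open.

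Finally, the lower bounds use failure probability $1/n$, the guarantee given in [1], and matrices that are constant on their bottom blocks. It would be interesting to prove them for constant failure probability, and for trees that stay binary and balanced down to single indices.
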